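# Single-Pass Low Rank Approximation below ε⁻¹: Optimal Sketching Sizes in the Nuclear and Schatten Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-pass low rank approximation is built from a small linear sketch of the input. We determine how large the sketch of an $m\times n$ matrix, $m\ge n$, must be for the error to be within a factor $1+\epsilon$ of the best rank-$k$ error, when the output may have rank larger than $k$. In the Schatten $p$-norm with $1\le p\le2$, and for $n\ge k\,\mathrm{poly}(1/\epsilon)$, the optimal size is

$$
\Theta\left(\frac{mk}{\epsilon^{p/2}}+\frac{m^{(2+p)/4}\,n^{(2-p)/4}\,k}{\epsilon^{(2+p)/4}}\right),
$$

with no logarithmic factors. In the nuclear norm this is $\Theta(mk/\epsilon^{1/2})$ for tall matrices and $\Theta(nk/\epsilon^{3/4})$ for square ones. In the Frobenius norm the rate $\epsilon^{-1}$ cannot be improved. The algorithm uses only non-adaptive matrix-vector products, while the lower bound holds for every linear sketch. It rests on a quadratic law for partial recovery: $M$ arbitrary measurements of a random matrix of effective rank $r$ explain only an $O\big(M^2/(mnr^2)+M/(mn)\big)$ fraction of the energy of its leading part.

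## 1 Introduction

Many large matrices can be read only once, because they arrive as a stream of updates or are too big to store. The standard remedy is to maintain a few linear functions of the matrix and to compute an approximation from them afterwards (Clarkson and Woodruff, 2009; Boutsidis et al., 2016; Tropp et al., 2017a). We study the following form of this problem. Given a sketch of $A\in\mathbb R^{m\times n}$ with $m\ge n$, find $\hat A$ such that

$$
\|A-\hat A\|_p\le(1+\epsilon)\|A-A_k\|_p. \tag{1.1}
$$

Here $A_k$ is the best rank-$k$ approximation and $\|\cdot\|_p$ is the Schatten $p$-norm. The case $p=2$ is the Frobenius norm and $p=1$ is the nuclear norm. The rank of $\hat A$ may exceed $k$, as is usual for Nyström and CUR approximations.

Our starting point is the work of Ye, Wang, Zhang and Zhang (2019). They observed that the regression problem $\min_X\|A-CXR\|_F$ can be solved with a two-sided sketch whose sizes grow only like $\epsilon^{-1/2}$, provided that a data-dependent ratio is large. They used this to compute the core matrix of a single-pass SVD satisfying (1.1) with $p=2$. However, their column and row sketches still have size $k/\epsilon$, and these dominate the storage for large matrices. This leaves a basic question. **Can an entire single-pass algorithm run at the rate $\epsilon^{-1/2}$, or at any rate below $\epsilon^{-1}$, on every input?**

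The answer depends on both the norm and the shape of the matrix. Define

$$
M_p\triangleq\frac{mk}{\epsilon^{p/2}}+\frac{m^{(2+p)/4}\,n^{(2-p)/4}\,k}{\epsilon^{(2+p)/4}}. \tag{1.2}
$$

Our contributions are the following.

1. We give a single-pass algorithm that achieves (1.1) on every input with a sketch of size $O(M_p)$ (Theorem 1). For each $p<2$ its dependence on $\epsilon$ is polynomially better than $\epsilon^{-1}$.
2. We bound how much of a random, nearly low rank matrix can be learned from arbitrary linear measurements (Theorem 2). The leading term is quadratic in the number of measurements, where a count of degrees of freedom would suggest a linear term.
3. We deduce that every linear sketch achieving (1.1) has size $\Omega(M_p)$ once $n\ge k/\epsilon^{13}$ (Theorem 3). Thus the rate $\epsilon^{-1/2}$ is attainable only in the nuclear norm, and there exactly when $n=O(\epsilon m)$.
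4. We find the full tradeoff between the sizes of the column and row sketches (Corollary 4). In particular, the nuclear norm requires $\Theta(k/\epsilon^{3/4})$ non-adaptive matrix-vector products.

**More Related Literature.** In the Frobenius norm, Boutsidis et al. (2016) obtain a rank-$k$ output in one pass with $O((m+n)k/\epsilon)+\mathrm{poly}(k/\epsilon)$ words. Streaming lower bounds for rank-$k$ output go back to Clarkson and Woodruff (2009). Our first stage is the generalized Nyström approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017a; Nakatsukasa, 2020), for which Epperly and Webber (2026) give sharp error bounds.

Li and Woodruff (2020) gave input-sparsity algorithms for Schatten norms. Bakshi et al. (2022) showed that $\tilde O(k/\epsilon^{1/3})$ adaptive products suffice to find a near-optimal rank-$k$ projection; see also Zhang et al. (2026). These adaptive methods need many passes. Bakshi et al. (2022, Appendix C) state the optimal single-pass space for $p\ne2$ as an open problem, in a setting with rank-$k$ output. We solve the version with unrestricted output rank, for linear sketches and $1\le p\le 2$.

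The closest work is that of Price and Woodruff (2011) on vectors. They showed that $(1+\epsilon)$-approximate sparse recovery with non-sparse output takes $k/\epsilon^{p/2}$ measurements for $p\in\{1,2\}$, up to logarithmic factors. We borrow three ideas from them:

- keep $2k$ components instead of $k$;
- pay for the error on the leading components by recovering part of the tail;
- build a hard input on which a decoder must learn either a spike or some of the noise.

Their algorithm recovers part of the tail by subsampling coordinates. A matrix has no known coordinates to subsample, since its singular vectors are unknown on both sides. Our results show that this changes the exponent itself, from $1/2$ to $3/4$.

## 2 Preliminary

Section 2.1 fixes notation, Section 2.2 defines the sketching model, and Section 2.3 lists the known results that we use.

### 2.1 Notation

The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. We write $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$. Thus $\|X\|_F=\|X\|_2$, and $\|X\|_\infty$ is the spectral norm. A best rank-$j$ approximation given by the SVD is $[X]_j$, and $A_k=[A]_k$. We also write $|X|=(X^TX)^{1/2}$ and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The pseudoinverse is $X^\dagger$.

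The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 5 and Appendices C and D, where they may depend on $p$.

### 2.2 Matrix Sketching

A *linear sketch of size $M$* consists of a random linear map $L:\mathbb R^{m\times n}\to\mathbb R^M$, drawn independently of $A$, and a measurable decoder. The decoder computes $\hat A$ from $L$ and $L(A)$, and may be randomized. The vector $L(A)$ can be maintained in one pass under arbitrary additive updates.

The size counts the real numbers that depend on $A$. It does not count the description of $L$. For example, $s$ right products $A\Omega$ and $t$ left products $\Psi A$ form a sketch of size $ms+nt$.

### 2.3 Standard Facts

We use Weyl's inequalities, the Golden–Thompson inequality, and the fact that $X\mapsto\operatorname{tr}f(X)$ is convex on symmetric matrices when $f$ is convex (see Bhatia, 1997). A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

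**Fact 1** (Halko et al., 2011, Propositions 10.1–10.2 and Theorems 10.5–10.6). Let $j\ge2$ and let $G$ be standard Gaussian.

(a) For fixed $X,Y$, we have $\mathbb E\|XGY\|_\infty\le\|X\|_\infty\|Y\|_F+\|X\|_F\|Y\|_\infty$.

(b) If $G$ has $2j$ rows and at most $j$ columns, then $\mathbb E\|G^\dagger\|_F\le C$ and $\mathbb E\|G^\dagger\|_\infty\le C/\sqrt j$.

(c) If $G\in\mathbb R^{n\times2j}$, $Q$ is an orthonormal basis for the range of $AG$, and $R=(I-QQ^T)A$, then

$$
\mathbb E\|R\|_F\le C\|A-[A]_j\|_F,\qquad
\mathbb E\|R\|_\infty\le C\Big(\sigma_{j+1}(A)+\frac{\|A-[A]_j\|_F}{\sqrt j}\Big).
$$

**Fact 2** (Davidson and Szarek, 2001). Let $G\in\mathbb R^{m\times\ell}$, $\ell\le m$, have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-2e^{-mu^2/2}$, all its singular values are within $\sqrt{\ell/m}+u$ of $1$. In particular, its orthonormal polar factor $G^\circ$ satisfies $\mathbb E\|G-G^\circ\|_\infty^2\le C\ell/m$.

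**Fact 3** (Anderson, 1955). For a centered Gaussian vector $w$, a fixed vector $z$ and any norm, $\Pr(\|w+z\|<x)\le\Pr(\|w\|<x)$.

**Fact 4** (Guo et al., 2011). Let $z$ be a real random variable with $\mathbb Ez^4<\infty$, and let $\xi\sim\mathcal N(0,1)$ be independent of it. Put $V_\gamma=\operatorname{Var}(z\mid\sqrt\gamma z+\xi)$. Then $\mathbb EV_\gamma$ is continuous for $\gamma\ge0$, with derivative $-\mathbb EV_\gamma^2$ for $\gamma>0$. Since $\mathbb EV_\gamma^2\le\mathbb Ez^4$, it follows that $\operatorname{Var}z-\mathbb EV_\gamma\le\gamma\,\mathbb Ez^4$.

## 3 Single-Pass Approximation with Residual Correction

### 3.1 Algorithm Description

The first stage computes a generalized Nyström approximation and truncates it to a matrix $B$ of rank at most $2k$. With far fewer than $k/\epsilon$ products, $B$ need not satisfy (1.1).

The second stage reduces the residual $E=A-B$. By linearity, the sketches $E\Omega$ and $\Psi E$ are available after the pass. We use $\Psi E$ to form a weight matrix $\Theta$ that emphasizes the important row directions of $E$. We then add $E\Omega\Omega^T\Theta$, which is an unbiased estimate of $E\Theta$. The scale of $\Theta$ is chosen so that the variance of this estimate fits within the error budget.

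**Algorithm 1: Single-pass approximation with residual correction.**

1. **Input:** $A\in\mathbb R^{m\times n}$, target rank $k$, error parameter $\epsilon$, and sketching sizes $s\le t$.
2. Draw independent Gaussian matrices. The matrices $\Omega_0\in\mathbb R^{n\times4s}$ and $\Psi_0\in\mathbb R^{8s\times m}$ are standard. The entries of $\Omega\in\mathbb R^{n\times s}$ have variance $1/s$, and those of $\Psi\in\mathbb R^{t\times m}$ have variance $1/t$.
3. In one pass, accumulate $A\Omega_0$, $\Psi_0A$, $A\Omega$ and $\Psi A$.
4. Let $Q$ be an orthonormal basis for the range of $A\Omega_0$. Set $\tilde A=Q(\Psi_0Q)^\dagger\Psi_0A$ and $B=[\tilde A]_{2k}$.
5. Compute $E\Omega=A\Omega-B\Omega$ and $\Psi E=\Psi A-\Psi B$.
6. With $\delta=\epsilon/200$, set $\Theta=\sqrt{\delta s}\,|\Psi E|/\|\Psi E\|_F$. Use $\Theta=0$ instead if $\Psi E=0$ or if this formula gives $\|\Theta\|_\infty>1/400$.
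7. **Output:** $\hat A=B+(E\Omega)(\Omega^T\Theta)$, in factored form.

### 3.2 Error Analysis and Computation Complexity

**Theorem 1.** *There are absolute constants $K,\epsilon_0>0$ with the following property. Let $1\le p\le2$ and $0<\epsilon\le\epsilon_0$, and let $s\le t$ satisfy*

$$
s\ge\frac{Kk}{\epsilon^{p/2}},\qquad s^{(2+p)/4}\,t^{(2-p)/4}\ge\frac{Kk}{\epsilon^{(2+p)/4}}. \tag{3.1}
$$

*Then, for every $A$, the output of Algorithm 1 has rank at most $2k+s$ and satisfies*

$$
\|A-\hat A\|_p^p\le(1+\epsilon)\|A-A_k\|_p^p
$$

*with probability at least $0.9$. The choice $s=\lceil KM_p/m\rceil$, $t=\lceil KM_p/n\rceil$ satisfies (3.1) and gives a sketch of size $O(M_p)$.*

The algorithm takes $O(t\cdot\operatorname{nnz}(A)+(m+n)t^2)$ arithmetic operations, with the usual cost for small SVDs. It depends on $p$ only through $s$ and $t$.

**Remark 1.** The exponent $3/4$ has a simple informal explanation. Take $p=1$ and suppose that the tail of $A$ consists of $r\ge t$ singular values equal to one. The first stage loses about $k\sqrt{r/s}$. A correction can gain about $st/r$, and the permitted excess is $\epsilon r$. The worst case is $r\approx\sqrt{st/\epsilon}$, where we need $s^3t\gtrsim k^4/\epsilon^3$.

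## 4 A Quadratic Law for Partial Recovery

A rank-$r$ matrix has about $(m+n)r$ degrees of freedom, and a constant multiple of this many random measurements recovers it (Candès and Plan, 2011). One might expect a fraction $\alpha$ of these measurements, if well designed, to recover a fraction $\alpha$ of the matrix. In Remark 1 this would replace the gain $st/r$ by $s$ and would suggest the rate $\epsilon^{-1/2}$ for all shapes. We show that for large square matrices the fraction is only $O(\alpha^2)$.

Fix an integer $r\ge1$ and a number $\nu>0$. For $j\ge0$, let $G_j\in\mathbb R^{m\times2^jr}$ have $\mathcal N(0,1/m)$ entries and let $H_j\in\mathbb R^{n\times2^jr}$ have $\mathcal N(0,1/n)$ entries. Let $\Xi\in\mathbb R^{m\times n}$ be standard Gaussian. All entries are independent. Define

$$
N\triangleq\sum_{j\ge0}4^{-j}G_jH_j^T+\nu\,\Xi. \tag{4.1}
$$

The series converges almost surely. Its leading term $T=G_0H_0^T$ has $\mathbb E\|T\|_F^2=r$. The noise level $\nu$ may be arbitrarily small.

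**Theorem 2.** *Let $L:\mathbb R^{m\times n}\to\mathbb R^M$ be any fixed linear map, and let $Y=L(N)$. Then*

$$
\mathbb E\big\|\mathbb E[T\mid Y]\big\|_F^2\le C\left(\frac{M^2}{mnr}+\frac{Mr}{mn}\right). \tag{4.2}
$$

*Moreover, if $P$ and $Q$ are orthogonal projections of rank at most $d$ that are functions of $Y$, then*

$$
\mathbb E\|PTQ\|_F^2\le C\left(\frac{M^2}{mnr}+\frac{Mr}{mn}+\frac{rd^2}{M}\right). \tag{4.3}
$$

**Remark 2.** No incoherence or conditioning assumption is made on $L$, and $C$ does not depend on $\nu$. After division by $r$, the first term equals $\frac{M}{mr}\cdot\frac{M}{nr}$. It is the product of the fractions of $G_0$ and of $H_0$ that could be learned if the other factor were known. Inequality (4.3) is the form needed for the nuclear norm, which is not strongly convex.

## 5 Application to Optimal Sketching Sizes

### 5.1 Lower Bound

**Theorem 3.** *Fix $1\le p\le2$. There are $c,\epsilon_1>0$, depending only on $p$, such that the following holds for $k\ge1$, $0<\epsilon\le\epsilon_1$ and $m\ge n\ge k/\epsilon^{13}$. Every linear sketch that achieves (1.1) with probability at least $2/3$ on each $A\in\mathbb R^{m\times n}$ has size at least $cM_p$, whatever the rank of its output.*

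Together with Theorem 1, this shows that the optimal size is $\Theta(M_p)$. By varying the aspect ratio, we also find that both conditions in (3.1) are necessary.

**Corollary 4.** *Fix $p,k,\epsilon$ as in Theorem 3, and integers $1\le s\le t$ and $M'\ge0$. Suppose that for all dimensions, (1.1) can be achieved with probability $2/3$ from $s$ right products, $t$ left products and $M'$ further linear measurements, all non-adaptive. Then (3.1) holds with $K$ replaced by a constant $c>0$ depending only on $p$.*

In the nuclear norm, the optimal pairs $(s,t)$ therefore follow the curve $s^3t\asymp k^4/\epsilon^3$ from $(k/\epsilon^{3/4},\,k/\epsilon^{3/4})$ to $(k/\epsilon^{1/2},\,k/\epsilon^{3/2})$. A core sketch of any dimension-independent size does not change this curve.

**Remark 3.** We have not optimized the exponent $13$, but some condition on $n$ is necessary. For $m=n$ and $p=1$, a sketch of size $O(n^{10/7}k^{4/7})$ achieves (1.1) even with $\epsilon=0$. This is proved at the end of Appendix A.

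### 5.2 Comparison with Previous Work

Table 1 lists the leading terms for large matrices. We know of no earlier single-pass algorithm for general matrices that achieves (1.1) with a leading term $o(mk/\epsilon)$.

**Table 1.** Sketch sizes for problem (1.1). The input is $n\times n$ unless stated otherwise.

| Source | Norm and input | Size |
|---|---|---|
| Tropp et al. (2017a) | Frobenius | $O(nk/\epsilon^2)$ |
| Boutsidis et al. (2016); Ye et al. (2019) | Frobenius | $O(nk/\epsilon)$ |
| Tropp et al. (2017b) | nuclear, positive semidefinite | $O(nk/\epsilon)$ |
| Theorems 1 and 3 | Schatten $p\in[1,2]$ | $\Theta(nk/\epsilon^{(2+p)/4})$ |
| Theorems 1 and 3 | nuclear | $\Theta(nk/\epsilon^{3/4})$ |
| Theorems 1 and 3 | nuclear, $m\times n$ with $n\le\epsilon m$ | $\Theta(mk/\epsilon^{1/2})$ |

For $p=2$, Theorem 3 shows that the leading storage term of Ye et al. is optimal, although their output is not truncated to rank $k$. For $p=1$, the method of Li and Woodruff (2020) returns rank $k$ but uses at least $k^2/\epsilon^5$ products, as counted by Bakshi et al. (2022). Algorithm 1 uses $O(k/\epsilon^{3/4})$ products and returns a matrix whose rank is at most of that order.

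## 6 Conclusion

We have determined, up to constant factors, the sketch size needed to match the best rank-$k$ error of a large matrix within $1+\epsilon$ in every Schatten norm from the nuclear norm to the Frobenius norm. The rate $\epsilon^{-1/2}$ holds on all inputs for tall matrices in the nuclear norm. For square matrices the quadratic law raises it to $\epsilon^{-3/4}$.

Our lower bound concerns real linear sketches with $n\ge k/\epsilon^{13}$. We have not determined the optimal size for smaller $n$, nor the bit complexity of general streaming algorithms.

## Appendix A. Proof of Theorem 1

We first bound the loss of the first stage, and then the gain of the second. Since $K$ is large, we may assume that $s\ge2k$ and that $s$ and $t$ exceed any given absolute constant.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $0.99$, the residual $E=A-B$ satisfies*

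$$
\|E\|_p^p+\frac k4\|E\|_\infty^p\le\|A-A_k\|_p^p+\Delta,\qquad
\Delta\triangleq C_1k\left(\frac{\|E\|_F^2}{s}\right)^{p/2}. \tag{A.1}
$$

*Proof.* Let $R=(I-QQ^T)A$, so that $A-\tilde A=R-Q(\Psi_0Q)^\dagger\Psi_0R$. Given $Q$, the matrices $\Psi_0Q$ and $\Psi_0R$ are independent. Fact 1 gives

$$
\mathbb E\|A-\tilde A\|_\infty\le C\,\mathbb E\Big(\|R\|_\infty+\frac{\|R\|_F}{\sqrt s}\Big)\le\frac{C\|A-[A]_s\|_F}{\sqrt s},
$$

where we used $\sigma_{2s+1}(A)\le\|A-[A]_s\|_F/\sqrt s$. Since $B$ has rank at most $s$, we have $\|A-[A]_s\|_F\le\|E\|_F$. Hence, with probability $0.99$,

$$
\eta\triangleq\|A-\tilde A\|_\infty\le C\|E\|_F/\sqrt s.
$$

Put $\sigma=\sigma_{2k+1}(A)$. Weyl's inequality gives $\|E\|_\infty\le\sigma+2\eta$ and $\|B-[A]_{2k}\|_\infty\le2(\sigma+\eta)$. Expanding $\|\tilde A-B\|_F^2\le\|\tilde A-[A]_{2k}\|_F^2$, we obtain

$$
\|E\|_F^2-\|A-[A]_{2k}\|_F^2\le2\langle\tilde A-A,\,B-[A]_{2k}\rangle\le4kx_0,\qquad x_0=4\eta(\sigma+\eta).
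$$

To pass to the $p$-norm, define

$$
\xi(x)=\#\{i:\sigma_i(E)^2>x\}-\#\{i:\sigma_{i+2k}(A)^2>x\}.
$$

Weyl's inequalities give $0\le\xi\le4k$, and the previous bound says that $\int_0^\infty\xi\le4kx_0$. Since $x^{p/2-1}$ is nonincreasing,

$$
\|E\|_p^p-\|A-[A]_{2k}\|_p^p=\int_0^\infty\frac p2x^{p/2-1}\xi(x)\,dx\le4kx_0^{p/2}\le\frac k2\sigma^p+144k\eta^p.
$$

Finally, $\|A-[A]_{2k}\|_p^p\le\|A-A_k\|_p^p-k\sigma^p$ and $\|E\|_\infty^p\le2\sigma^p+8\eta^p$. So the left side of (A.1) is at most $\|A-A_k\|_p^p+146k\eta^p$. ∎

From now on we condition on $E$ and assume $E\ne0$. Write $F=\|E\|_F$, $D=|E|^p$ and $a=\operatorname{tr}(D\Theta)\ge0$.

**Lemma 2.** *Given $\Psi$, with probability at least $0.98$ over $\Omega$,*

$$
\|A-\hat A\|_p^p\le(1+100\delta)\|E\|_p^p-\frac a2+\frac k8\|E\|_\infty^p.
$$

*Proof.* For any $X$, the matrix $E(I-X)(I-X)^TE^T$ is supported on the range of $E$, where $EE^T$ is positive definite. The tangent inequality at $EE^T$ for the concave function $\operatorname{tr}(\cdot)^{p/2}$ gives

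$$
\|E(I-X)\|_p^p\le\|E\|_p^p-p\operatorname{tr}(DX)+\frac p2\operatorname{tr}(X^TDX). \tag{A.2}
$$

Take $X=\Omega\Omega^T\Theta$, so that $A-\hat A=E(I-X)$. The variable $\operatorname{tr}(DX)$ has mean $a$ and variance at most

$$
\frac2s\|\Theta D\|_F^2\le\frac2s\|\Theta\|_\infty\|D\|_\infty a\le\frac{a\|D\|_\infty}{200s}.
$$

By Chebyshev's inequality, with probability $0.99$,

$$
\operatorname{tr}(DX)\ge a-\sqrt{\frac{a\|D\|_\infty}{2s}}\ge\frac{3a}4-\frac{\|D\|_\infty}{2s}.
$$

Moreover,

$$
\mathbb E\operatorname{tr}(X^TDX)=\Big(1+\frac1s\Big)\operatorname{tr}(\Theta D\Theta)+\frac{\|\Theta\|_F^2}{s}\operatorname{tr}D\le\frac a{200}+\delta\|E\|_p^p.
$$

Thus $\operatorname{tr}(X^TDX)\le a/2+100\delta\|E\|_p^p$ with probability $0.99$. Substitute both bounds in (A.2), and use $1\le p\le2$ and $s\ge8$. ∎

**Lemma 3.** *Under (3.1), with probability at least $0.96$ over $\Psi$,*

$$
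\Delta\le\frac a2+\frac k8\|E\|_\infty^p+\delta\|E\|_p^p.
$$

*Proof.* We may assume $\Delta>k\|E\|_\infty^p/8$, which implies $\|E\|_\infty\le8C_1F/\sqrt s$. By Fact 1(a),

$$
\mathbb E\|\Psi E\|_\infty\le\|E\|_\infty+F/\sqrt t\le CF/\sqrt s.
$$

Also, $\|\Psi E\|_F^2$ has mean $F^2$ and variance at most $2F^4/t$. So with probability $0.98$ we have $F/2\le\|\Psi E\|_F\le2F$, and the formula in Step 6 gives $\|\Theta\|_\infty\le C\sqrt\delta$. For small $\epsilon_0$, the matrix $\Theta$ is then not replaced by zero.

Let $\sigma_i$ be the nonzero singular values of $E$, and put $x_i=\sigma_i^2/F^2$. In the right singular basis of $E$, the matrix $S=|\Psi E|^2$ has entries $\sigma_i\sigma_j\langle\psi_i,\psi_j\rangle$, where the $\psi_i\sim\mathcal N(0,I_t/t)$ are independent. Hölder's inequality for the spectral measure of $S$ gives

$$
(S^{1/2})_{ii}\ge S_{ii}^{3/2}\big/\sqrt{(S^2)_{ii}}.
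$$

We have $\mathbb E(S^2)_{ii}\le\sigma_i^2(3\sigma_i^2+F^2/t)$. For each $i$, with probability $0.99$, both $S_{ii}\ge\sigma_i^2/2$ and $(S^2)_{ii}\le200\,\mathbb E(S^2)_{ii}$ hold. In that case

$$
(S^{1/2})_{ii}\ge cFw_i,\qquad w_i=\min\{\sqrt{x_i},\sqrt t\,x_i\}.
$$

By Markov's inequality, with probability $0.98$ the indices where this fails carry at most half of $\sum_i\sigma_i^pw_i$. Therefore, for an absolute constant $0<c\le1$,

$$
\frac a2+\delta\|E\|_p^p\ge\sum_i\sigma_i^p\big(\delta+c\sqrt{\delta s}\,w_i\big). \tag{A.3}
$$

For $0\le\theta\le1$ we have $u+v\ge u^{1-\theta}v^\theta$. Taking $\theta=2-p$ and $\theta=1-p/2$, respectively, gives

$$
\begin{aligned}
\delta+c\sqrt{\delta sx}&\ge c\,\delta^{p/2}s\cdot s^{-p/2}x^{1-p/2},\\
\delta+c\sqrt{\delta st}\,x&\ge c\,(\delta s)^{(2+p)/4}t^{(2-p)/4}\cdot s^{-p/2}x^{1-p/2}.
\end{aligned}
$$

By (3.1), both right sides are at least $C_1ks^{-p/2}x^{1-p/2}$ when $K$ is large. Since $\sum_i\sigma_i^px_i^{1-p/2}=F^p$, the right side of (A.3) is at least $\Delta$. ∎

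*Proof of Theorem 1.* With probability at least $0.93$ all three lemmas hold. Adding their inequalities gives

$$
\|A-\hat A\|_p^p\le\|A-A_k\|_p^p+101\delta\|E\|_p^p.
$$

It remains to bound $\|E\|_p^p$. From $F^2\le\|E\|_\infty^{2-p}\|E\|_p^p$ and $s\ge Kk$ we get

$$
\Delta\le C_1(k/s)^{p/2}\big(k\|E\|_\infty^p\big)^{1-p/2}\big(\|E\|_p^p\big)^{p/2}\le\tfrac14\big(k\|E\|_\infty^p+\|E\|_p^p\big).
$$

Then (A.1) yields $\|E\|_p^p\le\frac43\|A-A_k\|_p^p$, and the error bound follows from $\delta=\epsilon/200$.

The rank bound is immediate. The stated $s,t$ satisfy (3.1) by (1.2), and the sketch has size $5ms+(8s+t)n=O(M_p)$. ∎

*Proof of the claim in Remark 3.* Run Algorithm 1 with $p=1$, $t=s$ and accuracy parameter $s/(4n)$. Condition (3.1) holds for some $s=O(k^{4/7}n^{3/7})$. If $s/(4n)>\min\{\epsilon_0,1/4\}$, store all of $A$ instead, which costs $O(ns)$.

Otherwise, also store $A\Gamma$ for an independent Gaussian $\Gamma\in\mathbb R^{n\times s}$. Let $\Pi=\Gamma\Gamma^\dagger$ and $E'=A-\hat A$, and output $\hat A+E'\Pi$. By (A.2), the new error is at most $\|E'\|_1-\frac12\operatorname{tr}(|E'|\Pi)$.

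For a unit vector $v$, the variable $v^T\Pi v$ has mean $s/n$ and standard deviation at most $\sqrt{2s}/n$. Hence $\operatorname{tr}(|E'|\Pi)\ge\frac s{2n}\|E'\|_1$ with probability $0.99$. The error is then at most $(1-\frac s{4n})(1+\frac s{4n})\|A-A_k\|_1\le\|A-A_k\|_1$. ∎

## Appendix B. Proof of Theorem 2

The terms of (4.1) with $j\ge1$ will act as noise that hides $T$. Half of this noise hides most rows, and the other half hides most columns.

In this appendix we multiply $N$ by $\sqrt{mn}$, so that all factors are standard Gaussian. Splitting each block with $j\ge1$ in half, and splitting the white noise as well, we write

$$
N=T+N'+N'',\qquad T=GH^T,\qquad N'=\sum_{j\ge1}4^{-j}G_j'H_j'^T+\nu'\Xi'.
$$

Here $G_j'$ and $H_j'$ have $2^{j-1}r$ columns, $\nu'>0$, and $N''$ is an independent copy of $N'$.

We discard linearly dependent measurements, so that $L(X)=(\langle\Lambda_i,X\rangle)_i$ for at most $M$ linearly independent matrices $\Lambda_i$. Given all $H_j'$, the vector $L(N')$ is centered Gaussian with a nonsingular covariance $\Sigma$. For a unit vector $u\in\mathbb R^m$, define the $n\times n$ matrix $J_u\succeq0$ by

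$$
x^TJ_ux=L(ux^T)^T\,\Sigma^{-1}L(ux^T).
$$

This is the precision with which the row in direction $u$ is seen through the noise $N'$. It does not depend on the basis chosen for the span of the $\Lambda_i$.

The next lemma is a matrix-weighted version of the leverage-reducing reweighting of Cohen et al. (2015).

**Lemma 4.** *For every $\mu>0$ there are a matrix $0\prec B\preceq I_m$ and a basis $(\Lambda_i)$ of the measurement space such that*

$$
\operatorname{tr}\big(\Lambda_i^T(B+\mu I)\Lambda_j\big)=\mathbf 1_{i=j},\qquad
\sum_iB^{1/2}\Lambda_i\Lambda_i^TB^{1/2}\preceq rI,\qquad
\operatorname{rank}(I-B)\le\frac Mr.
$$

*Proof.* Let $\Gamma(B)_{ij}=\operatorname{tr}(\Lambda_i^T(B+\mu I)\Lambda_j)$, and minimize $\log\det\Gamma(B)-r\log\det B$ over $0\prec B\preceq I$. The first term is bounded below, and the second tends to $+\infty$ as $B$ becomes singular. So a minimizer exists. A change of basis shifts the objective by a constant, and we choose the basis so that $\Gamma(B)=I$ at the minimizer.

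The gradient there is $S=\sum_i\Lambda_i\Lambda_i^T-rB^{-1}$. Every negative semidefinite direction is feasible, so $S\preceq0$. The direction $I-B$ is also feasible, so $\langle S,I-B\rangle\ge0$. Together these force $S(I-B)=0$.

The sum in the statement equals $rI+B^{1/2}SB^{1/2}$. It is therefore at most $rI$, and it acts as $rI$ on the range of $I-B$. Its trace is at most $\operatorname{tr}\Gamma(B)\le M$, which gives the rank bound. ∎

**Lemma 5.** *There is a deterministic orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$, with at most $M/r$ indices called heavy and the others called light, such that*

$$
\sum_{a\ \mathrm{light}}\mathbb E\operatorname{tr}J_{u_a}\le CM/r.
$$

*Proof.* Apply Lemma 4 with $\mu=\nu'^2/r$. Let $(u_a)$ be an eigenbasis of $B$, and call $a$ light if its eigenvalue is $1$. The projection $\Pi$ onto the light vectors satisfies $\Pi\preceq B$. Hence

$$
\sum_{a\ \mathrm{light}}\sum_bL(u_ae_b^T)L(u_ae_b^T)^T=\big(\operatorname{tr}(\Lambda_i^T\Pi\Lambda_j)\big)_{ij}\preceq I.
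$$

It therefore suffices to prove that $\mathbb E\operatorname{tr}\Sigma^{-1}\le CM/r$.

For $h\sim\mathcal N(0,I_n)$, define

$$
W(h)_{ij}=h^T\Lambda_i^TB\Lambda_jh+\mu\langle\Lambda_i,\Lambda_j\rangle.
$$

Then $W\succeq0$ and $\mathbb EW=I$. Let $X_b$ be the matrix with columns $B^{1/2}\Lambda_ie_b$, and put $V_{bc}=X_b^TX_c$. Lemma 4 gives $\sum_bX_b^TX_b\preceq I$ and $\sum_cX_cX_c^T\preceq rI$. The random part of $W$ is $\sum_{b,c}h_bh_cV_{bc}$, so the Gaussian fourth-moment formula yields

$$
\mathbb E(W-I)^2=\sum_{b,c}\big(V_{bc}^2+V_{bc}V_{bc}^T\big)\preceq2\sum_{b,c}V_{bc}V_{bc}^T\preceq2rI.
$$

The middle step uses $V_{cb}=V_{bc}^T$ and $V^2+(V^T)^2\preceq VV^T+V^TV$. Thus $\mathbb EW^2\preceq3rI$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
\mathbb Ee^{-uW}\preceq e^{-u/2}I\qquad\text{for }0\le u\le1/(3r). \tag{B.1}
$$

Because $B\preceq I$ and $16^{-j}2^{j-1}r\mu\le\nu'^2$, for each $j\ge1$ we have

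$$
\Sigma\succeq16^{-j}\sum_{h\ \text{a column of }H_j'}W(h).
$$

Given $\theta>0$, choose the least $j\ge1$ with $u=\theta16^{-j}\le1/(3r)$. Following Ahlswede and Winter (2002), apply the Golden–Thompson inequality and (B.1) to one column at a time. This gives

$$
\mathbb E\operatorname{tr}e^{-\theta\Sigma}\le M\exp(-2^{j-2}ru).
$$

If $j=1$, then $2^{j-2}ru=r\theta/32$. If $j\ge2$, then $u>1/(48r)$ and $2^j\ge(3r\theta)^{1/4}$, so $2^{j-2}ru\ge(r\theta)^{1/4}/192$. Therefore

$$
\mathbb E\operatorname{tr}\Sigma^{-1}=\int_0^\infty\mathbb E\operatorname{tr}e^{-\theta\Sigma}\,d\theta
\le M\int_0^\infty\Big(e^{-r\theta/32}+e^{-(r\theta)^{1/4}/192}\Big)d\theta\le\frac{CM}r.\qquad∎
$$

*Proof of Theorem 2.* Apply Lemma 5 to the rows, using $N'$. Apply its transpose to the columns, using $N''$ and conditioning on the left factors $G_j''$. By rotation invariance, we may take both resulting bases to be the standard ones. Write $J_a$ for the row precisions and $\tilde J_b$ for the column precisions.

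We introduce an additional observation

$$
Y^+=T+\kappa^{-1/2}\Xi^+,\qquad\kappa=\frac M{mnr},
$$

where $\Xi^+$ is an independent standard Gaussian matrix. Put $\hat T=\mathbb E[T\mid Y,Y^+]$. We will show that

$$
\mathbb E\|\hat T\|_F^2\le C(M^2/r+Mr). \tag{B.2}
$$

*Step 1: three observations for one entry.* Fix $(a,b)$. Let $g\in\mathbb R^r$ be row $a$ of $G$ and let $h\in\mathbb R^r$ be row $b$ of $H$. Then $z=T_{ab}=\langle g,h\rangle$. Let $\bar G$ and $\bar H$ be $G$ and $H$ with these rows set to zero. We have

$$
T=\bar G\bar H^T+e_a(\bar Hg)^T+(\bar Gh)e_b^T+z\,e_ae_b^T.
$$

Let $\mathcal F$ be generated by $\bar G$, $\bar H$, all $H_j'$ and all $G_j''$. With $\Phi(X)=(L(X),X)$, we can write

$$
(Y,Y^+)=\Phi(T)+w'+w''.
$$

Here $w'$ consists of $L(N')$ and a white noise matrix of variance $1/(2\kappa)$, and $w''$ is defined in the same way from $N''$. Given $\mathcal F$, they are independent centered Gaussian vectors, independent of $g$ and $h$.

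On an enlarged probability space, split each into two conditionally independent parts with half its covariance: $w'=w_1'+w_2'$ and $w''=w_1''+w_2''$. Define

$$
y_1=\Phi\big(e_a(\bar Hg)^T\big)+w_1',\qquad
y_2=\Phi\big((\bar Gh)e_b^T\big)+w_1'',\qquad
y_3=z\,\Phi(e_ae_b^T)+w_2'+w_2''.
$$

These observations and $\mathcal F$ determine $(Y,Y^+)$. By Jensen's inequality,

$$
\mathbb E\hat T_{ab}^2\le\mathbb E\big(\mathbb E[z\mid\mathcal F,y_1,y_2,y_3]\big)^2.
$$

*Step 2: the first two observations.* Given $\mathcal F$, the vector $y_1$ is a linear Gaussian observation of $g$ with precision matrix $S_1=\bar H^T(2J_a+4\kappa I)\bar H$. The conditional mean $\hat g=\mathbb E[g\mid\mathcal F,y_1]$ has covariance $K_1=S_1(I+S_1)^{-1}$ given $\mathcal F$. This is at most $I$ and at most $S_1$. Since $\bar H$ is independent of $J_a$, we get $\mathbb EK_1\preceq\alpha_aI_r$, where

$$
\alpha_a=\begin{cases}1,&a\text{ heavy},\\ 2\,\mathbb E\operatorname{tr}J_a+4\kappa n,&a\text{ light}.\end{cases}
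$$

Define $\hat h$, $K_2$ and $\beta_b$ symmetrically. Lemma 5 and the choice of $\kappa$ give

$$
\sum_a\alpha_a\le CM/r,\qquad\sum_b\beta_b\le CM/r.
$$

Given $\mathcal F$, the pairs $(g,y_1)$ and $(h,y_2)$ are independent. Hence $\mathbb E[z\mid\mathcal F,y_1,y_2]=\langle\hat g,\hat h\rangle$. Moreover, $K_1$ depends only on $\bar H$ and the $H_j'$, while $K_2$ depends only on $\bar G$ and the $G_j''$. They are therefore independent, and

$$
\mathbb E\langle\hat g,\hat h\rangle^2=\operatorname{tr}(\mathbb EK_1\,\mathbb EK_2)\le r\alpha_a\beta_b.
$$

*Step 3: the third observation.* Given $\mathcal F,y_1,y_2$, observing $y_3$ is equivalent to observing $\sqrt{\gamma_{ab}}\,z+\xi$ with an independent $\xi\sim\mathcal N(0,1)$. The number $\gamma_{ab}$ is $\mathcal F$-measurable and satisfies

$$
\gamma_{ab}\le2\min\{(J_a)_{bb},(\tilde J_b)_{aa}\}+4\kappa.
$$

The variable $z$ is independent of $\mathcal F$, and $\mathbb Ez^4=3r(r+2)\le9r^2$. By Fact 4, applied conditionally, $y_3$ increases the second moment of the conditional mean of $z$ by at most $9r^2\,\mathbb E\gamma_{ab}$.

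By Lemma 5, the sum of $\mathbb E\gamma_{ab}$ over pairs with at least one light index is at most $CM/r$. When both indices are heavy, we use instead the trivial bound $\mathbb E\hat T_{ab}^2\le\mathbb Ez^2=r\alpha_a\beta_b$. Summing over all pairs gives

$$
\mathbb E\|\hat T\|_F^2\le r\Big(\sum_a\alpha_a\Big)\Big(\sum_b\beta_b\Big)+CMr.
$$

This proves (B.2). Jensen's inequality and division by $mn$ give (4.2).

*Step 4: projections.* The matrix $P\hat TQ$ is the conditional mean of $PTQ$ given $(Y,Y^+)$. Its mean square error is thus at most that of $PY^+Q$. Since $\Xi^+$ is independent of $P$ and $Q$,

$$
\mathbb E\|PTQ\|_F^2=\mathbb E\|P\hat TQ\|_F^2+\mathbb E\|P(T-\hat T)Q\|_F^2\le\mathbb E\|\hat T\|_F^2+d^2/\kappa.
$$

Division by $mn$ gives (4.3). ∎

## Appendix C. Proof of Theorem 3

We begin with a deterministic lemma. It bounds the gain from a correction supported on two subspaces by the *square* of their overlap with the matrix.

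**Lemma 6.** *Let $N^\circ=UDV^T$, where $U$ and $V$ have $\ell$ orthonormal columns and $D$ is diagonal with $0\prec D\preceq I$. Put $W_0=UD^{p-1}V^T$. For orthogonal projections $P,Q$, every $X=PXQ$ and every $Z$,*

$$
\|N^\circ-X-Z\|_p^p\ge\|N^\circ\|_p^p-C\big(\|PW_0Q\|_F^2+\ell\|Z\|_\infty\big).
$$

*Proof.* In both cases we construct a dual matrix $W$ with $PWQ=0$, so that $\langle X,W\rangle=0$.

*The case $p>1$.* Let $q=p/(p-1)\ge2$, $S=PW_0Q$ and $W=W_0-S$. Then $\|W\|_\infty\le2$ and $\|W\|_1\le2\ell$.

For a suitable $C$, the function $Cx^2-|x|^q$ is convex on $[-2,2]$. Apply trace convexity to the symmetric dilation of a matrix. It follows that $C\|\cdot\|_F^2-\|\cdot\|_q^q$ is convex on the spectral ball of radius $2$. The gradient of $\|\cdot\|_q^q$ at $W_0$ is $qN^\circ$, so

$$
\|W\|_q^q\le\|N^\circ\|_p^p-q\langle N^\circ,S\rangle+C\|S\|_F^2.
$$

The Hölder and Young inequalities give

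$$
\|N^\circ-X-Z\|_p^p\ge p\langle N^\circ-Z,W\rangle-(p-1)\|W\|_q^q.
$$

Here $\langle N^\circ,W\rangle=\|N^\circ\|_p^p-\langle N^\circ,S\rangle$. The terms in $\langle N^\circ,S\rangle$ cancel because $(p-1)q=p$. Since $|\langle Z,W\rangle|\le2\ell\|Z\|_\infty$, the claim follows.

*The case $p=1$.* Now $W_0=UV^T$, and

$$
O=\begin{pmatrix}W_0&I-UU^T\\ I-VV^T&-W_0^T\end{pmatrix}
$$

is orthogonal. Pad $N^\circ,W_0,X,Z,P,Q$ with zeros to order $m+n$. Then $S=N^\circ O^T=UDU^T\oplus0$ satisfies $0\preceq S\preceq I$, and $POQ=PW_0Q$. Let $\tilde Q=OQO^T$.

Let $(u_i,v_i)$ be the pairs of principal vectors of the ranges of $P$ and $\tilde Q$ with $c_i=\langle u_i,v_i\rangle>0$. There are at most $\ell$ pairs, and $\sum_ic_i^2=\|PW_0Q\|_F^2$. The spaces $\operatorname{span}(u_i,v_i)$ and the remaining parts of the two ranges are mutually orthogonal.

Define $R$ on $\operatorname{span}(u_i,v_i)$ as the rotation by $\arcsin c_i$ that makes $Rv_i$ orthogonal to $u_i$. If $u_i=v_i$, let $R$ be zero on that line. On the orthogonal complement of these spaces, let $R$ be the identity. Then $\|R\|_\infty\le1$ and $PR\tilde Q=0$. The matrix $I-(R+R^T)/2$ is positive semidefinite, with trace at most $\sum_i2(1-\sqrt{1-c_i^2})\le2\sum_ic_i^2$.

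Thus $W=RO$ is a contraction with $PWQ=0$, and

$$
\langle N^\circ,W\rangle=\langle S,R\rangle\ge\|N^\circ\|_1-2\|PW_0Q\|_F^2.
$$

The leading $m\times n$ block of $W=O+(R-I)O$ has nuclear norm at most $5\ell$, so $|\langle Z,W\rangle|\le5\ell\|Z\|_\infty$. The claim follows from $\|N^\circ-X-Z\|_1\ge\langle N^\circ-X-Z,W\rangle$. ∎

**The hard input.** Consider a sketch of size $M$. Since $M_p\le2mk/\epsilon$, we may assume $M\le mk/\epsilon$. If $M<mk$, pad the sketch to size $mk$. This case will be ruled out, because the bound we prove exceeds $mk$ for small $\epsilon_1$. Put $s=M/m$ and $t=M/n$, and define

$$
r=\Big\lceil\min\big\{s/\epsilon,\sqrt{st/\epsilon}\big\}\Big\rceil,\qquad\lambda=\frac1{40}\sqrt{\frac rs},
$$

$$
j_0=\lceil\log_2(1/\epsilon)\rceil,\qquad\ell=(2^{j_0}-1)r,\qquad d=k+\lceil r/\epsilon^4\rceil.
$$

From $k\le s\le k/\epsilon$, $s\le t$ and $m\ge n\ge k/\epsilon^{13}$ we obtain $d\le 6s/\epsilon^5$ and

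$$
\frac s{\sqrt\epsilon}\le r\le\frac{2s}\epsilon,\qquad\ell\le\frac{2r}\epsilon,\qquad\frac\ell n\le4\epsilon^{10},\qquad\frac sn+\frac dm+\frac{d^2}M\le C\epsilon^2. \tag{C.1}
$$

In particular, $\lambda\ge\epsilon^{-1/4}/40$ exceeds any given constant when $\epsilon_1$ is small.

Let $N$ be as in (4.1), with $\nu=\epsilon/(mn)$. Independently, let $G_*\in\mathbb R^{m\times k}$ and $H_*\in\mathbb R^{n\times k}$ have $\mathcal N(0,1/m)$ and $\mathcal N(0,1/n)$ entries. The input is

$$
A=\lambda G_*H_*^T+N.
$$

By averaging, we fix the randomness of the sketch and the decoder so that (1.1) holds with probability at least $2/3$ over $A$. Write $E=A-\hat A$. The next lemma shows that the decoder misses the spike $\lambda G_*H_*^T$.

**Lemma 7.** *With probability at least $0.95$, $\|[E]_k\|_p\ge\lambda k^{1/p}/5$.*

*Proof.* Condition on all the Gaussian matrices except $G_*$ and $G_0$. The sketch is then equivalent to the linear Gaussian observation $L(\lambda G_*H_*^T+G_0H_0^T)$. Let $\Sigma_*$ and $\Sigma_0$ be the conditional covariances of $L(G_*H_*^T)$ and $L(G_0H_0^T)$. Let $\hat G_*$ be the conditional mean of $G_*$ given the sketch as well. Since $\lambda\ge1$,

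$$
\mathbb E\|\hat G_*\|_F^2=\frac{\lambda^2}m\mathbb E\operatorname{tr}\big(\Sigma_*(\lambda^2\Sigma_*+\Sigma_0)^\dagger\big)\le\frac{\lambda^2}m\mathbb E\operatorname{tr}\big(\Sigma_*(\Sigma_*+\Sigma_0)^\dagger\big).
$$

The matrix $\Sigma_*+\Sigma_0$ is a sum of $k+r$ independent, identically distributed terms, one for each column of $[H_*,H_0]$. Exactly $k$ of them form $\Sigma_*$. By symmetry, the last expectation is at most $Mk/(k+r)$. Hence $\mathbb E\|\hat G_*\|_F^2\le k/1600$.

By Markov's inequality and Fact 2, with probability $0.98$,

$$
\|G_*-\hat G_*\|_p\ge\|G_*\|_p-k^{1/p-1/2}\|\hat G_*\|_F\ge\tfrac34k^{1/p}-\tfrac14k^{1/p}.
$$

Let $V=H_*(H_*^TH_*)^{-1}$. The matrix $\hat AV$ is determined by the sketch and the conditioning. Given these, $G_*-\hat G_*$ is centered Gaussian. Fact 3 therefore gives $\|\lambda G_*-\hat AV\|_p\ge\lambda k^{1/p}/2$ with probability $0.98$.

By Fact 2, $\|V\|_\infty\le2$ with probability $0.99$. By Fact 1(a) and $r\le n$, we have $\mathbb E\|N\|_\infty\le\sum_j4^{-j}(1+2^{j/2})^2+1\le9$. So $\|N\|_\infty\le900$ with probability $0.99$. The matrix $EV=\lambda G_*-\hat AV+NV$ has $k$ columns, and hence

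$$
2\|[E]_k\|_p\ge\|EV\|_p\ge(\lambda/2-1800)k^{1/p}.
$$

The claim follows since $\lambda$ is large. ∎

We next show that the decoder learns little about $N$. Let $G=[G_0,\dots,G_{j_0-1}]$ and $H=[H_0,\dots,H_{j_0-1}]$. Both have $\ell$ columns. Let $G^\circ,H^\circ$ be their polar factors, and let $D$ be diagonal with the value $4^{-j}$ on block $j$. Set

$$
N^\circ=G^\circ DH^{\circ T},\qquad W_0=G^\circ D^{p-1}H^{\circ T}.
$$

Then $r\le\|N^\circ\|_p^p\le2r$. Let $P$ and $Q$ project onto the column and row spaces of $[\hat A]_d$.

**Lemma 8.** *We have $\mathbb E\|N-N^\circ\|_p\le C\epsilon r^{1/p}$ and $\mathbb E\|PW_0Q\|_F^2\le C\epsilon r$.*

*Proof.* Each $G_jH_j^T$ is a sum of $2^j$ copies of $G_0H_0^T$, and

$$
\mathbb E\|G_0H_0^T\|_p\le r^{1/p-1/2}\,\mathbb E\|G_0H_0^T\|_F\le r^{1/p}.
$$

So the blocks $j\ge j_0$ contribute at most $2\epsilon r^{1/p}$ to the first expectation. The term $\nu\Xi$ contributes at most $\epsilon$. For any matrix $D'$ and any Schatten norm,

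$$
\|GD'H^T-G^\circ D'H^{\circ T}\|\le\|D'\|\big(\|G-G^\circ\|_\infty\|H\|_\infty+\|H-H^\circ\|_\infty\big). \tag{C.2}
$$

By Fact 2 and (C.1), the bracket has mean square at most $C\epsilon^{10}$. Taking $D'=D$ proves the first claim.

For the second claim, one of the following two cases applies.

*Case $r\ge\sqrt{st/\epsilon}$.* Fix $j<j_0$, and condition on the spike and on the blocks with index below $j$. The rest of $A$, multiplied by $4^j$, has the law (4.1) with parameters $2^jr$ and $4^j\nu$. The projections $P,Q$ are functions of its sketch. By (4.3) and (C.1),

$$
\mathbb E\|PG_jH_j^TQ\|_F^2\le C\Big(\frac{st}{2^jr}+2^jr\Big(\frac sn+\frac{d^2}M\Big)\Big)\le C\epsilon r\,(2^{-j}+2^j\epsilon).
$$

The square roots of these bounds, summed over $j<j_0$, are at most $C\sqrt{\epsilon r}$. Minkowski's inequality gives $\mathbb E\|PGD^{p-1}H^TQ\|_F^2\le C\epsilon r$. By (C.2) in the Frobenius norm,

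$$
\mathbb E\|W_0-GD^{p-1}H^T\|_F^2\le C\ell\epsilon^{10}\le C\epsilon r,
$$

and the claim follows.

*Case $r\ge s/\epsilon$.* Condition on all the Gaussian matrices except $G$. The sketch reveals an orthogonal projection $\hat G$ of $G$ onto a subspace of $\mathbb R^{m\times\ell}$ of dimension at most $M$. Thus $\mathbb E\|\hat G\|_F^2\le M/m=s$.

The remainder $G-\hat G$ is conditionally independent of the sketch and centered, with covariance at most $I/m$. Hence $\mathbb E\|PG\|_F^2\le s+d\ell/m\le C\epsilon r$. Now use $\|PW_0Q\|_F\le\|PG\|_F+\sqrt\ell\,\|G-G^\circ\|_\infty$ and Fact 2. ∎

*Proof of Theorem 3.* By Lemmas 7 and 8 and Markov's inequality, there is an outcome on which (1.1) holds, the conclusion of Lemma 7 holds, and

$$
\|N-N^\circ\|_p\le C\epsilon r^{1/p},\qquad\|PW_0Q\|_F^2\le C\epsilon r.
$$

Fix this outcome. Since the spike has rank $k$, we have $\|A-A_k\|_p\le\|N\|_p$. So (1.1) gives

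$$
\|E\|_p^p\le\|N^\circ\|_p^p+C\epsilon r. \tag{C.3}
$$

For a bound in the other direction, put

$$
X'=[E]_k-\lambda G_*H_*^T,\qquad X=[\hat A]_d+X',\qquad Z=\hat A-[\hat A]_d.
$$

Then $E-[E]_k=N-X-Z$. The matrices $\hat A$ and $N-E$ differ by the rank-$k$ spike, so

$$
\|Z\|_\infty\le\sigma_{d-k+1}(N-E)\le\frac{\|N-E\|_p}{(d-k)^{1/p}}\le C\epsilon^{4/p}\le C\epsilon^2.
$$

Thus $\ell\|Z\|_\infty\le C\epsilon r$.

Enlarge $P$ and $Q$ to projections $P'$ and $Q'$ whose ranges also contain the column and row spaces of $X'$. This adds at most $2k$ to each rank, and $X=P'XQ'$. Since $W_0$ is a contraction,

$$
\|P'W_0Q'\|_F^2\le\|PW_0Q\|_F^2+4k.
$$

Lemma 6 now gives $\|N^\circ-X-Z\|_p^p\ge\|N^\circ\|_p^p-C(\epsilon r+k)$. Replacing $N^\circ$ by $N$ changes the left side by at most $C\epsilon r$, because $\|N-X-Z\|_p\le\|E\|_p\le Cr^{1/p}$. With Lemma 7, we conclude that

$$
\|E\|_p^p=\|[E]_k\|_p^p+\|N-X-Z\|_p^p\ge k(\lambda/5)^p+\|N^\circ\|_p^p-C(\epsilon r+k).
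$$

Compare this with (C.3). Since $\lambda$ is large, the term $Ck$ is absorbed, and $k\lambda^p\le C\epsilon r$. Equivalently,

$$
k\le C\epsilon\,s^{p/2}r^{1-p/2}.
$$

Substituting $r\le2s/\epsilon$ and $r\le2\sqrt{st/\epsilon}$ in turn yields

$$
s\ge\frac{ck}{\epsilon^{p/2}},\qquad s^{(2+p)/4}t^{(2-p)/4}\ge\frac{ck}{\epsilon^{(2+p)/4}}.
$$

Since $s=M/m$ and $t=M/n$, the size $M$ is at least a constant times each term of (1.2). ∎

## Appendix D. Proof of Corollary 4

Choose an integer $n\ge\max\{k/\epsilon^{13},M'\}$, and let $m=\lceil t/s\rceil n$. The whole sketch has size at most $ms+nt+M'\le3ms$, and $n/m\ge s/(2t)$. Theorem 3 gives $3ms\ge cM_p$. Dividing by $m$, we obtain

$$
s\ge\frac{ck}{\epsilon^{p/2}}\qquad\text{and}\qquad s\ge c\Big(\frac st\Big)^{(2-p)/4}\frac k{\epsilon^{(2+p)/4}}.
$$

These are the two conditions in (3.1), with $c$ in place of $K$. ∎
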